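# The Capacity Needed to Trust Smoothed Bid Prices in Network Revenue Management Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bid prices can be tuned on a smoothed model that sells fractions of seats, and then implemented by reading the fractions as acceptance probabilities. We ask how large the flights must be for the optimum of the smoothed model to survive this step. We consider single-seat requests and bid prices that are not recomputed, on $m$ legs with at most $C$ seats each. If itineraries have at most $d\ge3$ legs, then the loss is $O(\gamma_d^m\sqrt{mC})$ times the highest fare, where $\gamma_3\approx1.466$ and $\gamma_d$ increases to the golden ratio. The base $\gamma_d$ is exact. With three-leg itineraries and $O(\log C)$ legs of $C$ seats, there are instances where every sufficiently accurate solution of the smoothed model does worse than zero bid prices by a constant fraction of the optimal revenue. With two-leg itineraries and demand that is not bursty, the loss per leg is $O(C^{3/4})$ times the highest fare on networks of any size, and this exponent is also exact. The lower bounds use correlated arrivals and fares that are large relative to the width of the smoothing function.

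---

Under a bid price policy, the revenue on a sample path is a step function of the bid prices, so its derivatives are useless for optimization. Topaloglu (2008) removes this obstacle by letting the airline sell a fraction of each request, where the fraction is a smooth function of the margin of the fare over the bid prices. He optimizes the resulting model by stochastic approximation. One of his two implementations accepts a whole request with probability equal to the smooth fraction. His convergence theory concerns the smoothed model, and the implementations are assessed numerically.

It is natural to expect that the implementation costs little when flights are large, because coin flips on a flight with $C$ seats move its sales by about $\sqrt C$. However, a flight that sells out early turns away connecting passengers. This frees seats on other flights, which go to passengers who displace still others. In this paper, we ask how many seats are needed to keep these cascades from invalidating the optimized bid prices. The answer depends on whether an itinerary can have a third leg.

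Continuous models for sample path optimization go back to Mahajan and van Ryzin (2001) in inventory control and van Ryzin and Vulcano (2008) in virtual nesting. The usual support for such models is an asymptotic analysis in which the network is fixed while demands and capacities grow; see Gallego and van Ryzin (1997), Talluri and van Ryzin (1998) and Cooper (2002). Che and Kojima (2010) give a related equivalence between random and fractional assignment. Bai et al. (2023) and Li, Rusmevichientong and Topaloglu (2024) obtain guarantees that do not depend on the number of legs, but their policies come from linear programs and are scaled to make sell-outs unlikely. A maximizer of the smoothed model may rely on sell-outs. To our knowledge, no earlier result compares it with its implementation as the network grows.

Our analysis builds on several known ideas. Ros-Giralt et al. (2022) trace capacity perturbations through max-min fair allocations and bound the derivatives by a quantity that is exponential in the diameter of a dependence graph. The entries of the inverse of a triangular zero-one matrix are bounded by Fibonacci numbers; see Farber and Berman (2013) and Altınışık et al. (2015). We need the exact growth rate when each column has at most $d$ ones, and we derive it here. Finally, greedy matching in a graph passes a disturbance along an alternating path without duplicating it, a fact that underlies Karp, Vazirani and Vazirani (1990) and Mayr and Subramanian (1992). Our two-leg analysis starts from a fractional version of this fact.

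Our contributions are the following. 1) We show that the randomized implementation earns exactly the expected revenue of the smoothed model under a mean-zero perturbation of the initial capacities. 2) For itineraries with up to $d\ge3$ legs, we determine the worst-case capacity requirement up to a factor of order $m$. It grows like $\gamma_d^{2m}$, which is about $2.148^m$ for $d=3$ and approaches $2.618^m$ for large $d$. 3) For two-leg itineraries, we determine the worst-case loss up to constant factors, both with and without a restriction on bursts in demand. 4) Our lower bounds apply to every sufficiently accurate maximizer of the smoothed model, and are realized on networks with one or two hubs. They use correlated arrivals, which the original model permits, and large fares.

Section 1 defines the two models and the loss. Section 2 gives the identity that connects the models. Sections 3 and 4 prove the upper and lower bounds. Section 5 describes a simple implementation that is not exposed to cascades.

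## 1 PROBLEM FORMULATION

The network has a set $\mathcal L$ of at most $m$ legs. The capacity $c_i$ of leg $i$ is a positive integer no larger than $C$. Itinerary $j$ in a finite set $\mathcal J$ uses one seat on each leg in a set $A_j$, where $1\le|A_j|\le d$. Its fare is $r_j\ge0$, and $\bar r$ is the highest fare. The requests form a random sequence $\omega$ of bounded length with an arbitrary distribution.

We fix a continuous increasing function $\theta$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Bid prices $\lambda\in\mathbb R^{\mathcal L}$ give itinerary $j$ the acceptance level
$$q_j(\lambda)=\theta\Big(r_j-\sum_{i\in A_j}\lambda_i\Big).$$
We write $A_t$, $r_t$ and $q_t$ for the legs, fare and acceptance level of request $t$.

Starting from capacities $x_1=x\in\mathbb R_+^{\mathcal L}$, the *smoothed model* follows the recursion
$$u_t=\min\Big\{q_t,\ \min_{i\in A_t}x_{it}\Big\},\qquad x_{i,t+1}=x_{it}-\mathbf 1(i\in A_t)\,u_t, \tag{1}$$
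and earns $R(x,\omega,q)=\sum_t r_tu_t$. Its objective function is $V(\lambda)=\mathbb E\{R(c,\omega,q(\lambda))\}$.

The *randomized rule* accepts request $t$ with probability $q_t$ if every leg in $A_t$ has a seat, and rejects it otherwise. Its coins are independent of each other and of $\omega$. We denote its expected revenue by $\Phi(\lambda)$. This is the strategy SDR of Topaloglu (2008) without recomputation.

That paper also adds random amounts in $[0,\epsilon]$ to the capacities before each request, to obtain differentiability. We work with $\epsilon=0$. For a fixed instance, the revenue is continuous in the acceptance levels and these amounts, so the perturbed objective converges to $V$ uniformly in $\lambda$ as $\epsilon\downarrow0$. Our lower bounds therefore persist for all sufficiently small $\epsilon$.

We call $\lambda$ *$\delta$-optimal* if $V(\lambda)\ge\sup V-\delta$, and we define
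$$\mathrm{Gap}=\sup_\lambda|V(\lambda)-\Phi(\lambda)|,\qquad \mathrm{Loss}=\lim_{\delta\downarrow0}\ \inf\{\sup\Phi-\Phi(\lambda):\lambda\text{ is }\delta\text{-optimal}\}.$$
Thus, Loss resolves ties in favor of the smoothed model. Every $\delta$-optimal $\lambda$ satisfies $\sup\Phi-\Phi(\lambda)\le2\,\mathrm{Gap}+\delta$, so that $\mathrm{Loss}\le2\,\mathrm{Gap}$. We bound Gap from above and Loss from below.

Some of our results restrict bursts in demand. For $\kappa\ge1$, the arrivals are *$\kappa$-regular* if the following holds for every integer $K\ge1$. The requests can be divided into $K$ consecutive intervals, which may be empty and may depend on $\omega$, so that
$$\mathbb E\{N_i\}\le\kappa\,(C/K+\sqrt C)\quad\text{for all }i\in\mathcal L, \tag{2}$$
where $N_i$ is the largest number of requests for leg $i$ in any one interval.

This covers the standard nonstationary model. Suppose that each of $\tau$ independent periods has at most one request, which uses any given leg with probability at most $\kappa_0C/\tau$, where $\kappa_0\ge1$. Divide the periods into $K$ nearly equal groups. For each leg, the $K$ counts have means at most $\kappa_0C/K+1$, and their variances sum to at most $\kappa_0C$. An expected maximum is at most the largest mean plus the square root of the sum of the variances, so the arrivals are $2\kappa_0$-regular.

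Finally, for $d\ge2$, we let $\gamma_d$ be the positive root of
$$\gamma^{-1}+\gamma^{-3}+\dots+\gamma^{-(2d-3)}=1. \tag{3}$$
We have $\gamma_2=1$, $\gamma_3\approx1.466$ and $\gamma_4\approx1.570$, and $\gamma_d$ increases to $\varphi=(1+\sqrt5)/2$. Table 1 summarizes our bounds.

| legs per itinerary | arrivals | worst case of $\mathrm{Loss}/\bar r$ |
|---|---|---|
| at most 2 | arbitrary | $\Theta(m\sqrt C\min\{m,\sqrt C\})$ |
| at most 2 | 10-regular | $\Theta(m\sqrt C\min\{m,C^{1/4}\})$ |
| at most $d\ge3$ | arbitrary or 10-regular | $\Omega(\min\{\gamma_d^m\sqrt C,C\})$ and $O(\gamma_d^m\sqrt{mC})$ |
| at most $d\ge3$, with $m\ge23\log_2C$ | arbitrary or 10-regular | $\Theta(mC)$ |

Table 1: Worst-case loss for $m\ge2$ and $C\ge16$. All constants are absolute.

## 2 RANDOMIZED DECISIONS AS CAPACITY PERTURBATIONS

The two models may sell out their legs in different orders, which makes a direct comparison awkward. The next proposition moves all of the coin flips into the initial capacities.

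**Proposition 1** *For every $\lambda$, there is a random vector $\zeta$ with $c+\zeta\ge0$, $\mathbb E\{\zeta\mid\omega\}=0$ and $\mathbb E\{\zeta_i^2\mid\omega\}\le c_i$ for all $i$, such that*
$$\Phi(\lambda)=\mathbb E\{R(c+\zeta,\omega,q(\lambda))\}.$$

**Proof** Condition on $\omega$ and run the randomized rule. Let $o_t$ indicate that every leg in $A_t$ has a seat when request $t$ arrives, let $s_t$ indicate a sale, and put $y_t=q_to_t$. Then $y_t$ is the expectation of $s_t$ given the earlier coins. Define
$$\zeta_i=\sum_{t:\,i\in A_t}(y_t-s_t).$$
The terms are martingale differences, so $\zeta_i$ has mean zero. Its variance is at most $\mathbb E\{\sum_{t:\,i\in A_t}y_t\}=\mathbb E\{\sum_{t:\,i\in A_t}s_t\}\le c_i$.

Let $e_i\ge0$ be the number of seats that the rule leaves unsold on leg $i$. We show by induction that recursion (1), started from $c+\zeta$, satisfies
$$x_{it}=e_i+\sum_{t'\ge t:\ i\in A_{t'}}y_{t'}\quad\text{for all }i. \tag{4}$$
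This holds for $t=1$ by the definition of $\zeta$. Assume that it holds for $t$. If $o_t=1$, then $x_{it}\ge y_t=q_t$ for all $i\in A_t$, so $u_t=y_t$. If $o_t=0$, then the rule has already sold out some leg $i\in A_t$. For this leg, every term on the right side of (4) is zero, so $u_t=0=y_t$. In both cases, (4) holds for $t+1$.

Hence $R(c+\zeta,\omega,q(\lambda))=\sum_tr_ty_t$, which has the same expectation as $\sum_tr_ts_t$. $\square$

## 3 UPPER BOUNDS ON THE GAP

By Proposition 1, it is enough to control how the smoothed revenue depends on the initial capacities. In this section, we fix $\omega$ and $q$ and write this revenue as $R(x)$.

### 3.1 THE RATE OF AMPLIFICATION

The next lemma identifies the fastest growth that a cascade can have. Its proof is in Section A of the supplement.

**Lemma 1** *Let $d\ge2$ and $v_0=1$. For $n\ge1$, let $v_n=-\sum_{l\in S_n}v_l$, where $S_n\subseteq\{0,\dots,n-1\}$ and $|S_n|\le d-1$. Then $|v_n|\le\gamma_d^n$ for all $n$.*

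**Lemma 2** *Let $x,x'\in\mathbb R_+^{\mathcal L}$. If $d\ge3$, then $|R(x)-R(x')|\le7\bar r\gamma_d^m\|x-x'\|_2$. If $d=2$, then $|R(x)-R(x')|\le\bar rm\|x-x'\|_1$.*

**Proof** By (1), all $u_t$ and $x_{it}$ are continuous and piecewise affine in $x$, with finitely many pieces. It is enough to bound the gradient of $R$ on an open cell where they are all affine. A nonnegative affine function on such a cell is either positive throughout or zero throughout. Therefore, each $u_t$ is identically $0$, identically $q_t$, or strictly between these values. We call request $t$ *critical* in the last case.

Let the critical requests be $t_1<\dots<t_k$. Request $t_l$ exhausts one of its legs, say $i_l$, and it does so throughout the cell. Since $u_{t_l}>0$, it uses none of $i_1,\dots,i_{l-1}$. Thus, these legs are distinct and $k\le m$. Leg $i_s$ ends empty and the noncritical sales are constant, so
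$$x_{i_s}=\text{constant}+\sum_{l\le s}\mathbf 1(i_s\in A_{t_l})\,u_{t_l}. \tag{5}$$
Define $\pi_k,\dots,\pi_1$ backwards by
$$\pi_l=r_{t_l}-\sum_{s>l:\ i_s\in A_{t_l}}\pi_s. \tag{6}$$
Multiplying (5) by $\pi_s$ and adding over $s$ gives $R(x)=\text{constant}+\sum_s\pi_sx_{i_s}$. Hence, the gradient has entries $\pi_1,\dots,\pi_k$ and is zero elsewhere.

The sum in (6) has at most $d-1$ terms. If the fare of $t_s$ were one and the other fares were zero, then $v_n=\pi_{s-n}$ would satisfy the recursion in Lemma 1. By linearity in the fares, we obtain $|\pi_l|\le\bar r\sum_{n=0}^{k-l}\gamma_d^n$. For $d=2$, this is at most $\bar rm$. For $d\ge3$, we have $\gamma_d>1.46$, and so
$$\|\pi\|_2\le\|\pi\|_1\le\bar r\,\frac{\gamma_d^{m+1}}{(\gamma_d-1)^2}\le7\bar r\gamma_d^m.\qquad\square$$

**Proposition 2** *For arbitrary arrivals, we have $\mathrm{Gap}\le\bar rmC$. Moreover, $\mathrm{Gap}\le7\bar r\gamma_d^m\sqrt{mC}$ if $d\ge3$, and $\mathrm{Gap}\le\bar rm^2\sqrt C$ if $d=2$.*

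**Proof** Both revenues lie in $[0,\bar rmC]$, which gives the first bound. Proposition 1 gives $\mathbb E\{\|\zeta\|_2\}\le\sqrt{mC}$ and $\mathbb E\{\|\zeta\|_1\}\le m\sqrt C$, and the other bounds follow from Lemma 2. $\square$

The bound $\bar rm^2\sqrt C$ also holds for any $d$ when the incidence matrix of legs and itineraries is totally unimodular, as it is for multi-night hotel stays. In that case, the triangular matrix in (5) is a submatrix of the incidence matrix, so its inverse has entries in $\{0,\pm1\}$ and $|\pi_l|\le\bar rm$.

### 3.2 ITINERARIES WITH TWO LEGS

With two legs, a disturbance cannot multiply, but it can travel far and displace revenue at every step. Under regular arrivals, it does not have enough time to do so.

**Lemma 3** *Let $d=2$, and divide the requests into $K$ consecutive intervals. For all $x,x'\in\mathbb R_+^{\mathcal L}$, we have*
$$|R(x)-R(x')|\le\bar r\Big[(K-1)\|x-x'\|_1+\sum_iN_i\Big].$$

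**Proof** Run (1) from $x$ and from $x'$, and let $z_t=x_t-x_t'$. Suppose that $u_t>u_t'$. Then $u_t'<q_t$, so some leg $i\in A_t$ has $x'_{i,t+1}=0$. For this leg, $z_{i,t+1}\ge0$ and $z_{it}=z_{i,t+1}+(u_t-u_t')$. Thus, $|z_{it}|$ falls by $u_t-u_t'$, while the coordinate of the other leg, if there is one, changes by the same amount. The case $u_t<u_t'$ is symmetric, so $\|z_t\|_1$ is nonincreasing in $t$. In either case, we charge $|u_t-u_t'|$ to this leg $i$.

For a charged leg $i$, consider the first request after which the leg is empty in one of the runs, and the interval that contains this request. The leg receives no charge before this interval and at most $N_i$ within it. Let $t^*$ be the first request after the interval. From $t^*$ on, one run sells nothing on leg $i$ and the other sells at most $|z_{it^*}|$. Hence, the later charges to leg $i$ total at most $|z_{it^*}|$.

Over all legs associated with the same interval, the later charges total at most $\|z_{t^*}\|_1\le\|x-x'\|_1$. The last interval has no later charges. Therefore, $\sum_t|u_t-u_t'|\le(K-1)\|x-x'\|_1+\sum_iN_i$. $\square$

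**Proposition 3** *If $d=2$ and the arrivals are $\kappa$-regular, then $\mathrm{Gap}\le3\kappa\,\bar r\,m\,C^{3/4}$.*

**Proof** Proposition 1, Lemma 3 and (2) give $\mathrm{Gap}\le\bar rm[(K-1)\sqrt C+\kappa(C/K+\sqrt C)]$. Take $K=\lceil C^{1/4}\rceil$. $\square$

When every leg has $C$ seats, the gap is thus an $O(\kappa C^{-1/4})$ fraction of $\bar rmC$, whatever the number of legs.

## 4 LOWER BOUNDS ON THE LOSS

All of our lower bounds come from one construction. Throughout this section, we assume that $C\ge16$ and let $\sigma=\lceil\sqrt C/4\rceil$, so that $\sqrt C/4\le\sigma\le\sqrt C/2$.

### 4.1 CASCADES

A *cascade* is a directed graph on $\{0,\dots,n\}$ with the following properties. Every arc $l\to k$ has $l<k$, every vertex is reachable from $0$, and every vertex has at most $d-1$ out-neighbors. The vertices are labeled *high* or *low*, vertex $0$ is high, and every arc joins vertices with different labels. Let $f_k$ be the number of directed paths from $0$ to $k$, so that
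$$f_0=1,\qquad f_k=\sum_{l\to k}f_l\quad\text{for }k\ge1. \tag{7}$$
We let $F$ be the sum of $f_k$ over the high vertices.

Choose positive integers $g$ and $h$ such that
$$h\le g\sigma\qquad\text{and}\qquad hf_k\le C\ \text{ for all }k. \tag{8}$$
The network has legs $0,\dots,n$ and source legs $w_1,\dots,w_g$, each with $C$ seats. The *main sequence* of requests has four phases.

1. For each $k$, there are $C-hf_k$ requests for a *filler* itinerary that uses only leg $k$.
2. For each $j$, there are $2C$ requests for a *seed* itinerary that uses only leg $w_j$.
3. For each $j$, there are $h$ requests for a *connector* itinerary that uses $w_j$ and leg $0$.
4. For $k=0,\dots,n$ in turn, there are $hf_k$ requests for *itinerary $k$*, which uses leg $k$ and the out-neighbors of $k$.

Itinerary $k$ is *premium* when $k$ is high. The base fare of any itinerary is its number of legs divided by $d$, plus one if it is premium. All base fares lie in $[1/d,2]$. At these fares, no feasible allocation for the main sequence, fractional or not, earns more than
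$$U=(n+1+g)\,C/d+Fh.$$

**Lemma 4** *Suppose that all itineraries other than the seeds have acceptance level one, and that the seeds leave $Y_j$ seats on leg $w_j$. Let $W=\min\{h,\sum_jY_j\}$. In both models, itinerary $k$ sells $f_k(h-W)$ if $k$ is high and $f_kW$ if $k$ is low. The revenue is at most $U-FW$, and it equals $U$ if all $Y_j$ are zero.*

**Proof** The fillers leave $hf_k$ seats on leg $k$, and the connectors then take $W$ seats on leg $0$. Let $s_k$ be the claimed sales of itinerary $k$. We have $s_0=h-W$, and (7) gives
$$s_k+\sum_{l\to k}s_l=hf_k\quad\text{for }k\ge1. \tag{9}$$
Assume that the claim holds for all $l<k$. When the requests for itinerary $k$ begin, leg $k$ has exactly $s_k$ seats. Each out-neighbor of $k$ has at least $s_k$ seats, by (9) applied to that vertex. There are $hf_k\ge s_k$ requests, so exactly $s_k$ are sold, and leg $k$ fills.

The premium sales total $F(h-W)$, which gives the bound on the revenue. If all $Y_j$ are zero, then every leg fills and every premium request is sold. $\square$

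If the seeds have acceptance level $1/2$, then the smoothed model fills each source leg exactly and sees no cost in turning away half of these requests. Under the randomized rule, each source leg is left with order $\sqrt C$ seats with constant probability, and the cascade multiplies the resulting displacement by $F$. The next lemma adds rare demand scenarios that make the level $1/2$ strictly preferable in the smoothed model. Its proof is in Section B of the supplement.

**Lemma 5** *Take $N$ disjoint copies of the network above, with $g$ and $h$ satisfying (8). For every $\theta$, there are an instance on these legs and a number $\delta>0$ such that every $\delta$-optimal $\lambda$ satisfies*
$$\Phi(0)-\Phi(\lambda)\ge\bar r\,NFh/16.$$
*In particular, $\mathrm{Loss}\ge\bar rNFh/16$. The fares are the base fares multiplied by a sufficiently large constant. Apart from the main sequences of the copies, which occur together, every possible request sequence has at most $C+1$ requests.*

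To check regularity, we define a *round* as a stretch of consecutive requests in which no leg appears twice. If every possible sequence consists of at most $\kappa C$ rounds, then grouping the rounds evenly gives $N_i\le\kappa C/K+1$, so the arrivals are $\kappa$-regular.

Swapping two adjacent requests with no common leg changes nothing in either model. We can therefore run itineraries with disjoint legs side by side, and do the same with different copies. The first two phases then take $2C$ rounds, the third takes $gh$ rounds, and the fourth takes at most $h\sum_kf_k$ rounds.

### 4.2 ITINERARIES WITH THREE OR MORE LEGS

We first show that the base of the exponential in Proposition 2 cannot be reduced.

**Proposition 4** *For all $d\ge3$, $m\ge2$, $C\ge16$ and $\theta$, there is an instance with at most $m$ legs of $C$ seats each, itineraries of at most $d$ legs and 10-regular arrivals, for which*
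$$\mathrm{Loss}\ge\frac{\bar r}{720}\min\{\gamma_d^m\sqrt C,\ C\}.$$

**Proof** Write $\gamma=\gamma_d$. Use the arcs from $k$ to $k+1,k+3,\dots,k+2d-3$, and let the even vertices be high. With $f_k=0$ for $k<0$, we have $f_k=f_{k-1}+f_{k-3}+\dots+f_{k-2d+3}$ for $k\ge1$. This sequence is nondecreasing, and it satisfies
$$\gamma^{k-2}\le f_k\le\gamma^k\quad\text{for all }k\ge0.$$
The upper bound follows from (3) by induction. The lower bound is clear for $k\le1$. For $2\le k\le2d-2$, it holds because $f_k$ is the $k$-th Fibonacci number, which is at least $\varphi^{k-2}$. For larger $k$, it follows from (3) by induction.

Take $N=g=1$ and $h=\sigma$. Truncate the graph at the largest even $n$ with $n+2\le m$ and $\sigma f_n\le C$, noting that $n=0$ qualifies. Then (8) holds and $F\ge f_n$. By the maximality of $n$, either $n\ge m-3$ or $\sigma f_{n+2}>C$. In the first case, $Fh\ge\gamma^{m-5}\sqrt C/4\ge\gamma^m\sqrt C/45$. In the second case, $Fh\ge\sigma f_{n+2}/\gamma^4\ge C/7$. Lemma 5 gives the bound.

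Since $f_k\ge2f_{k-3}$, we have $\sum_{k\le n}f_k\le6f_n$. The main sequence therefore takes at most $2C+\sigma+6C\le10C$ rounds. $\square$

Propositions 2 and 4 locate the capacity requirement. If $C$ is much larger than $m\gamma_d^{2m}$, then the loss is negligible compared with $\bar rC$, the value of one full flight at the highest fare. If $16\le C\le\gamma_d^{2m}$, then it can be a constant fraction of this value.

With a constant factor more legs, the damage can spread over the whole network.

**Proposition 5** *For all $C\ge16$, $m\ge23\log_2C$ and $\theta$, there is an instance on a two-hub network with at most $m$ legs of $C$ seats each, itineraries of at most three legs, fares within a factor of six of each other and 10-regular arrivals, for which*
$$\mathrm{Loss}\ge\bar r\,mC/1600.$$

**Proof** We take $d=3$ and grow a cascade from vertex $0$ in steps. In each step, every high vertex $v$ without out-neighbors receives two new low out-neighbors $v^-$ and $v^+$. In a *doubling* step, both of them point to one new high vertex. In a *splitting* step, each of them points to its own new high vertex.

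Let $D=\lfloor\log_2(C/\sigma)\rfloor$ and $S=\lceil\log_2D\rceil$. We have $3\le D\le\log_2C$, $S\le D$ and $D\le2^S<2D$. Make $D-S$ doubling steps, followed by $S$ pairs of steps, each consisting of a splitting step and then a doubling step. This leaves $2^S$ terminal high vertices, each reached by $2^D$ paths.

Take $g=1$ and $h=\sigma$, so that (8) holds and $Fh\ge2^S2^D\sigma\ge DC/2$. The number of high vertices that receive out-neighbors is $D-S+3(2^S-1)$. Counting these, their low out-neighbors, the terminal vertices and the source leg, one copy has at most $3D+10\cdot2^S-8\le23D$ legs. We take $N=\lfloor m/(23D)\rfloor\ge m/(46D)$ copies. Lemma 5 gives $\mathrm{Loss}\ge\bar rmC/1472$.

Consider a step whose high vertices are reached by $2^j$ paths. Their itineraries have disjoint legs. So do the itineraries of the vertices $v^-$, and so do those of the vertices $v^+$. Running these three groups in turn takes $3\cdot2^j\sigma$ rounds. Each $j<D$ occurs in at most two steps, and the terminal vertices take at most $C$ rounds. The main sequence therefore takes at most $2C+\sigma+6C+C\le10C$ rounds.

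Finally, let the high vertices be flights from the first hub to the second. Let the source legs and the vertices $v^-$ be flights into the first hub, and let the vertices $v^+$ be flights out of the second hub. Then every itinerary is a path. $\square$

No policy earns more than $\bar rmC$, so this loss is a constant fraction of the optimal revenue. By Lemma 5, it is incurred relative to zero bid prices. Consequently, no lower bound on the capacities can by itself justify the smoothed model once three-leg itineraries are allowed.

### 4.3 ITINERARIES WITH TWO LEGS

The next proposition shows that both of our two-leg upper bounds have the right order.

**Proposition 6** *For all $m\ge2$, $C\ge16$ and $\theta$, there is an instance on a single-hub network with at most $m$ legs of $C$ seats each and itineraries of at most two legs, for which*
$$\mathrm{Loss}\ge\bar r\,m\sqrt C\,\min\{m,\sqrt C\}/1600.$$
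*There is also such an instance with 3-regular arrivals, for which*
$$\mathrm{Loss}\ge\bar r\,m\sqrt C\,\min\{m,C^{1/4}\}/1600.$$

**Proof** Let the cascade be a path with $k$ vertices, and take $g=k$ and $h=\min\{k\sigma,C\}$. Then (8) holds, $F\ge k/2$, and one copy has $2k$ legs. The two-leg itineraries form a forest on the legs. A two-coloring of this forest divides the legs into flights to and from a single hub.

For the first claim, take $k=\lfloor m/2\rfloor\ge m/3$ and $N=1$. Lemma 5 gives
$$\mathrm{Loss}\ge\bar rkh/32\ge\bar rm\sqrt C\min\{m,\sqrt C\}/1152.$$

For the second claim, take $k=\min\{\lfloor m/2\rfloor,\lfloor C^{1/4}\rfloor\}\ge\min\{m,C^{1/4}\}/3$ and $N=\lfloor m/(2k)\rfloor\ge m/(4k)$. Now $h=k\sigma$ and $kh\le C/2$, so the main sequence takes at most $3C$ rounds. Lemma 5 gives
$$\mathrm{Loss}\ge\bar rNk^2\sigma/32\ge\bar rmk\sqrt C/512,$$
which proves the claim. $\square$

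The proof explains the exponent $3/4$. Together, $k$ source legs release about $k\sqrt C$ seats. Passing this displacement along $k$ legs takes about $k^2\sqrt C$ rounds. Only order $C$ rounds are available, so $k$ is at most of order $C^{1/4}$.

## 5 A DECISION RULE THAT AVOIDS CASCADES

The randomized rule is vulnerable because its coin flips affect which itineraries remain open. Ordinary randomized rounding, as in Raghavan and Thompson (1987), removes this feedback. We maintain the fractional capacities in (1) as a separate account that ignores the actual sales. The quantity $u_t$ is then known when request $t$ arrives. The *shadow rule* accepts the request with probability $u_t$, provided that actual seats are available.

**Proposition 7** *For arbitrary $d$, arrivals and bid prices $\lambda$, the expected revenue of the shadow rule is at least $V(\lambda)-\bar rm\sqrt C/2$.*

**Proof** Given $\omega$, the coins are independent with means $u_t$. Let $Z_i$ be the number of successful coins among the requests that use leg $i$. Its mean and variance are at most $c_i$, so $\mathbb E\{(Z_i-c_i)^+\}\le\frac12\mathbb E\{|Z_i-\mathbb E Z_i|\}\le\sqrt C/2$.

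A request with a successful coin is rejected only if one of its legs $i$ has already had $c_i$ successes. Hence, at most $\sum_i(Z_i-c_i)^+$ such requests are rejected. The expected value of all requests with successful coins is $V(\lambda)$, and the result follows. $\square$

## 6 CONCLUSIONS

We studied when the optimum of the smoothed bid price model remains reliable after its fractions are replaced by coin flips. With two-leg itineraries and regular arrivals, large flights suffice on networks of any size, although the worst-case relative error decays only like $C^{-1/4}$. With longer itineraries, the worst-case requirement is exponential in the number of legs, and we identified its base. Keeping a separate fractional inventory recovers the revenue predicted by the smoothed model up to $O(\sqrt C)$ fares per leg in every case.

Several questions remain. Our lower bounds use a prescribed order of requests and rare correlated scenarios, so they do not settle the loss under independent and identically distributed requests. They concern global maximizers, whereas stochastic approximation may stop at other stationary points. We also have not analyzed recomputed bid prices or the deterministic implementation in Topaloglu (2008).

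## SUPPLEMENT

### A PROOF OF LEMMA 1

Write $\gamma=\gamma_d$ and $G_k=\sum_{j=0}^{k-1}\gamma^{-2j}$, with $G_0=0$. By (3), we have $G_{d-1}=\gamma$. We first show that
$$\ell\gamma^{1-\ell}+\gamma^{-\ell-1}G_{k-\ell}\le G_k\quad\text{for }1\le\ell\le k\le d-1. \tag{E.1}$$
Since $G_{k-\ell}=\gamma^{2\ell}(G_k-G_\ell)$, this inequality is equivalent to $\ell\gamma^{1-\ell}+(\gamma^{\ell-1}-1)G_k\le\gamma^{\ell-1}G_\ell$. As $G_k\le\gamma$, it is enough to show that
$$\ell\gamma^{1-\ell}+\gamma^\ell-\gamma\le\gamma^{\ell-1}G_\ell. \tag{E.2}$$
We consider three cases.

**Case 1.** If $\ell=1$, then both sides of (E.2) equal one.

**Case 2.** If $\ell=2$, then (E.2) is equivalent to $(\gamma-1)(\gamma^2-\gamma-1)\le0$, which holds because $1\le\gamma\le\varphi$.

**Case 3.** If $\ell\ge3$, then $d\ge4$ and $\gamma>1.55$. Since $1/(1-\gamma^{-2})\ge G_{d-1}=\gamma$, we have $G_\ell\ge\gamma(1-\gamma^{-2\ell})$. It is therefore enough to show that $\ell\gamma^{1-\ell}+\gamma^{-\ell}\le\gamma$. The left side decreases in both $\ell$ and $\gamma$ over the range under consideration, and it is below $1.52$ at $\ell=3$ and $\gamma=1.55$.

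Now divide the terms of the sequence into two classes, the nonnegative terms and the negative terms. For $n\ge1$, the recursion implies that $|v_n|$ is at most the sum of the absolute values of at most $d-1$ earlier terms from the other class. We prove the following statement by induction on $n$.

*For $0\le k\le d-1$, any set of at most $k$ terms of one class among $v_0,\dots,v_n$ has absolute values that sum to at most $\gamma^nG_k$.*

The statement is trivial for $n<0$. Fix $n\ge0$ and such a set. If it does not contain $v_n$, then the induction hypothesis applies. Otherwise, let $v_{n-L+1},\dots,v_n$ be the longest run ending at $n$ whose terms are all in the class of $v_n$. Let $\ell$ be the number of chosen terms in this run, so that $1\le\ell\le L$.

Every term in the run has absolute value at most $\gamma^{n-L+1}$. For $v_0$, if it belongs to the run, this is immediate. Any other term is bounded by at most $d-1$ terms of the other class, all with index at most $n-L$. By the induction hypothesis, these total at most $\gamma^{n-L}G_{d-1}=\gamma^{n-L+1}$.

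The remaining chosen terms number at most $k-\ell$ and have index at most $n-L-1$. The total is therefore at most
$$\ell\gamma^{n-L+1}+\gamma^{n-L-1}G_{k-\ell}\le\gamma^n\big(\ell\gamma^{1-\ell}+\gamma^{-\ell-1}G_{k-\ell}\big)\le\gamma^nG_k,$$
where the last step uses (E.1). This completes the induction, and the case $k=1$ is the lemma. $\square$

### B PROOF OF LEMMA 5

We first use the base fares and treat the acceptance levels as a free vector $q\in[0,1]^{\mathcal J}$. Let $q^*$ have level $1/2$ on the seeds and level one elsewhere, and let $\mathbf 1$ have level one everywhere.

**The main sequence.** Under $q^*$, the smoothed model sells exactly $C$ seats to each seed. Under $\mathbf 1$, so does the randomized rule. By Lemma 4, both earn the upper bound $NU$ on the main sequence.

Under $q^*$, the randomized rule leaves $Y_j=(C-B_j)^+$ seats on leg $w_j$, where $B_j$ is binomial with parameters $2C$ and $1/2$. This distribution is symmetric about $C$, and each of its atoms is at most $1/\sqrt{\pi C}$. Since $C\ge16$, we obtain
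$$\mathbb P\{Y_j\ge\sigma\}\ge\frac12-\frac{\sigma-1/2}{\sqrt{\pi C}}\ge\frac12-\frac{3}{8\sqrt\pi}>\frac14.$$
Let $X\le g$ be the number of source legs in one copy with $Y_j\ge\sigma$. By (8), we have $W\ge\min\{h,\sigma X\}\ge hX/g$, so that $\mathbb E\{W\}\ge h/4$. Let $H=NFh/4$. By Lemma 4, the randomized rule under $q^*$ earns at most $NU-H$ in expectation on the main sequence.

**Breaking the tie.** For each source leg, add a premium itinerary that uses only that leg, with level one in $q^*$. We define two kinds of test sequences.

(a) For each itinerary other than a seed, there is a sequence consisting of one request for that itinerary.

(b) For each source leg, there is a sequence of two requests for its seed followed by $C-1$ requests for its premium itinerary.

Let $\omega$ be the main sequence with probability $1-\rho$ and a uniformly chosen test sequence with probability $\rho>0$. Denote the expected revenues of the smoothed model and the randomized rule by $\hat V(q)$ and $\hat\Phi(q)$. Both functions are continuous on $[0,1]^{\mathcal J}$.

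Under $q^*$, the smoothed model attains the best fractional revenue in hindsight on every sequence. Any maximizer of $\hat V$ must therefore do the same. The tests in (a) force level one on all itineraries other than the seeds. In a test in (b), the unique best allocation sells one seat to the seed and $C-1$ seats to the premium itinerary, which forces level $1/2$ on the seed. Hence, $q^*$ is the unique maximizer of $\hat V$.

No test sequence yields more than $2C$, so
$$\hat\Phi(\mathbf 1)-\hat\Phi(q^*)\ge(1-\rho)H-2\rho C.$$
We fix $\rho$ small enough that the right side is at least $3H/4$. By continuity, compactness and the uniqueness of $q^*$, there is $\eta>0$ such that
$$\hat V(q)\ge\hat V(q^*)-2\eta\quad\Longrightarrow\quad\hat\Phi(q)\le\hat\Phi(q^*)+H/8. \tag{E.3}$$

**Returning to bid prices.** Multiply all fares by $M$, so that $\bar r\le2M$, $V(\lambda)=M\hat V(q(\lambda))$ and $\Phi(\lambda)=M\hat\Phi(q(\lambda))$. Choose $p$ with $\theta(p)=1/2$. Let $\lambda^*$ equal $M/d-p$ on the source legs and zero on the other legs.

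Under $\lambda^*$, each seed has margin $p$ and every other itinerary has margin at least $M/d-|p|$. Therefore, $q(\lambda^*)\to q^*$ and $q(0)\to\mathbf 1$ as $M\to\infty$. We fix $M$ so large that
$$\hat V(q(\lambda^*))\ge\hat V(q^*)-\eta\qquad\text{and}\qquad\hat\Phi(q(0))\ge\hat\Phi(\mathbf 1)-H/8,$$
and we let $\delta=M\eta$. If $\lambda$ is $\delta$-optimal, then $V(\lambda)\ge V(\lambda^*)-\delta$, so $q(\lambda)$ satisfies the hypothesis of (E.3). We conclude that
$$\Phi(0)-\Phi(\lambda)\ge M\Big(\frac{3H}4-\frac H8-\frac H8\Big)=\frac{MH}2\ge\frac{\bar r\,NFh}{16}.\qquad\square$$

For large $M$, both $0$ and $\lambda^*$ lie in $[0,\bar r]^{\mathcal L}$. The same conclusion therefore holds for every exact maximizer of $V$ over this box, so it does not depend on allowing negative or unbounded bid prices.
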